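\documentclass{siamart}
\usepackage{amssymb}
\newsiamthm{remark}{Remark}
\newcommand{\one}{\mathbf{1}}

\title{Coercivity and the Radius of Efficient Learning in Linear Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\headers{Coercivity and the Radius of Efficient Learning}{}

\begin{document}
\maketitle

\begin{abstract}
McGinnis, Li, and Mori proved that Equilibrium Propagation (EP), Coupled Learning (CL), and Adjoint Coupled Learning (AL) train a linear circuit if they start close enough to a coercive solution. We ask how close \emph{any} polynomial-time method has to start. Suppose that the conductances and the largest voltage drop are of order one and that every edge is active at the solution, and let the coercivity constant $\lambda$ be the smallest squared voltage drop there. For every $\varepsilon>0$, training from Euclidean distance $\lambda^{1/4-\varepsilon}$ is NP-hard. This holds for a single training example, even if every solution is coercive, $\lambda\ge M^{-2}$, and each of the $M$ conductances starts within $M^{-1+\varepsilon}$ of its trained value. The exponent $1/4$ is sharp: a centralized polynomial-time algorithm finds an exact solution from a constant multiple of $\lambda^{1/4}$, and from a constant multiple of $M^{-1/2}$ without any coercivity. On the hard circuits, the continuous-time, small-nudge dynamics of EP, CL, and AL converge at an inverse polynomial rate from an entire ball of radius proportional to $\lambda^{1/4}$. On that family, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has a better exponent than these physical rules.
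\end{abstract}

\section{Introduction}

A resistor network can be taught to produce prescribed output voltages by letting each edge adjust its conductance in response to the voltage drops that it sees. The best known rules of this kind are Equilibrium Propagation (EP) \cite{SB} and Coupled Learning (CL) \cite{SHRL}, and the second has been built in hardware \cite{DSLD}. Because such rules do without a central processor, one would like to know what they lose by comparison with a computer that has the whole circuit diagram.

Without hidden nodes, contrastive learning with clamped targets minimizes a convex function and converges globally \cite{HCBW,WSN}. With hidden nodes, its interior stationary points are still global minimizers \cite{WSN}, but this does not say that training reaches one. McGinnis, Li, and Mori \cite{MLM} gave a local theory that allows hidden nodes. It covers EP, CL, and their Adjoint Coupled Learning (AL). Near a solution $k^*$ satisfying a rank condition, called \emph{coercivity}, the loss decays exponentially. The rate is controlled by $\lambda$, the smallest nonzero squared voltage drop at $k^*$. They also show that for almost every target all solutions are coercive. Their theorems assert that a ball of convergence exists and leave its size open.

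We determine how far the size of that ball can be improved if the learning rule may be replaced by an arbitrary polynomial-time algorithm. For this summary, take the conductances and the largest voltage drop to be of order one, and suppose that all $M$ edges carry current at $k^*$. The answer is then $\lambda^{1/4}$, in the following sense. Training from distance $\lambda^{1/4-\varepsilon}$ is NP-hard, on circuits that satisfy the hypotheses of \cite{MLM} with an inverse polynomial rate (Theorem~\ref{thm:hard}). Training from a small multiple of $\lambda^{1/4}$ can always be done in polynomial time (Theorem~\ref{thm:alg}). The same two theorems locate the threshold at $M^{-1/2}$ when nothing is assumed about coercivity. Under the Exponential Time Hypothesis, the radius $\lambda^{1/4}$ cannot be enlarged by any factor growing faster than $\sqrt{\log M}$.

The algorithm of Theorem~\ref{thm:alg} is not a physical one. On the hard circuits, however, physics does as well: the idealized EP, CL, and AL dynamics converge from every point within a constant multiple of $\lambda^{1/4}$ of the solution (Theorem~\ref{thm:flow}). This is far outside the range of a perturbation argument, since a move of length $O(\lambda^{1/2})$ is enough to reverse a voltage drop. The result is specific to these circuits. On others, the radius of EP and CL is only $O(\lambda^{1/2})$ (Remark~\ref{rem:kite}).

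We know of no earlier complexity lower bound for training resistor networks from a nearby start. Rocks et al.\ \cite{RRLNK} studied the tuning of flow networks numerically as a constraint satisfaction problem, and Abrams and Kenyon \cite{AK} described harmonic functions with variable conductances through the directions of their currents. Blum and Rivest \cite{BR} used set splitting, a close relative of the problem we reduce from, to show that threshold networks are hard to train. Our algorithm borrows from interval linear algebra. It eliminates the conductances in the manner of Oettli and Prager \cite{OP} and then uses the plank arguments of Bang \cite{Bang} and Ball \cite{Ball}. The closest results there concern the componentwise distance from a square matrix to singularity, which is NP-hard to compute \cite{PR} and can be estimated within a factor proportional to the dimension \cite{Rump}. Zhang \cite{Zhang} obtained the sharp factor from Ball's theorem. These estimates do not give a radius that depends on the coercivity and is independent of the size of the circuit.

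Section~\ref{sec:primer} explains the mechanism behind the lower bound on a small circuit, and Section~\ref{sec:setup} fixes notation. Section~\ref{sec:construction} builds the hard circuits, and Section~\ref{sec:hard} deduces the lower bound. Section~\ref{sec:flow} analyzes the three physical rules on these circuits. Section~\ref{sec:alg} gives the matching algorithm for general circuits.

\section{A Primer on Signs and Gains}
\label{sec:primer}

Hold two input nodes at voltages $+1$ and $-1$, and call a hidden node joined to both a \emph{divider}. With unit conductances a divider sits at voltage $0$. A small imbalance between its two input edges gives it a small voltage of either sign.

Take two dividers $u,u'$ and two outputs $z^+,z^-$, each output joined only to $u$ and $u'$. Give $z^+$ a tiny positive target and $z^-$ a tiny negative one. Each output voltage is a weighted average of $x_u$ and $x_{u'}$, so in any solution these two voltages have opposite signs. We call this circuit a \emph{link}. It is a variant, with single-node outputs, of the kite circuit of \cite{MLM}.

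A link constrains signs exactly, whatever the conductances are, but it leaves some freedom in the magnitudes. Changes of order $1/\ell$ in the conductances allow $|x_{u'}|/|x_u|$ to differ from $1$ by order $1/\ell$. A chain of $\ell$ links therefore transmits a sign without error, while its gain can be set anywhere between $1$ and $2$ by changing each conductance by $O(1/\ell)$. The Euclidean length of this change is $O(\ell^{-1/2})$.

Now bring three chains together at one more pair of outputs. In any solution the three arriving signs are not all equal. Conversely, if they are not all equal, doubling the odd one out makes the three voltages sum to zero, so conductances close to $1$ meet the targets. Thus a logical constraint that binds for \emph{all} conductances can be met by \emph{nearly uniform} ones. With signals of size $1/\ell$ we have $\lambda\approx\ell^{-2}$, and the cost of one constraint is $\ell^{-1/2}\approx\lambda^{1/4}$.

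\section{Mathematical Set-Up}
\label{sec:setup}

We use the model of \cite{MLM}. A circuit is a connected graph with $N$ nodes, $M$ edges, and conductances $k\in(0,\infty)^M$. Let $d_e$ be the incidence vector of the edge $e$, let $\Delta_ex=d_e^\top x$, and let $L(k)=\sum_ek_ed_ed_e^\top$. Norms without a subscript are Euclidean, and $\one$ is the vector of unit conductances.

Inputs and outputs are specified by matrices $P$ and $Q$, an input $v$, and a target $w$. We assume that $[P\ Q]$ has full column rank and that $\ker P^\top$ contains no nonzero constant vector. The \emph{free state} $x=x(k)$ is then the unique solution of
\[
L(k)x\in\operatorname{range}P,\qquad P^\top x=v .
\]
The error is $r(k)=Q^\top x(k)-w$, and the set of solutions is $\mathcal S=\{k>0: r(k)=0\}$. Define the symmetric matrix $R=R(k)$ by letting $y=Rf$ solve $L(k)y-f\in\operatorname{range}P$ and $P^\top y=0$. Put $D=(Q^\top RQ)^{-1}$.

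\paragraph{Learning Dynamics}
Index EP, CL, and AL by $j=0,1,2$. In the continuous-time, small-nudge limit, the three rules of \cite[Section 4]{MLM} read
\begin{equation}\label{eq:flow}
\dot k_e=(\Delta_e\tilde x)(\Delta_ey),\qquad y=RQD^jr,\qquad
\tilde x=\begin{cases}x,&j=0,1,\\ x-RQDr,&j=2.\end{cases}
\end{equation}
For AL, $\tilde x$ is the reference state and $Dr$ is the adjoint error. Let $\Phi_j=\frac12\langle r,D^jr\rangle$. The identities $\partial_{k_e}x=-(\Delta_ex)Rd_e$ and $\partial_{k_e}D=DQ^\top Rd_ed_e^\top RQD$ give, along the respective flows,
\begin{equation}\label{eq:loss}
\dot\Phi_j=-\|\dot k\|^2\quad(j=0,2),\qquad
\dot\Phi_1=-\|\dot k\|^2+\tfrac12\sum_e(\Delta_ey)^2\dot k_e .
\end{equation}

\paragraph{Coercivity}
An edge is \emph{active} at $k$ if $\Delta_ex(k)\ne0$. Set
\[
\lambda(k)=\min_{e\text{ active}}(\Delta_ex)^2,\qquad
\sigma(k)^2=\min_{\|b\|=1}\ \sum_{e\text{ active}}(\Delta_eRQb)^2 .
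\]
The point $k$ is \emph{coercive} if $\sigma(k)>0$, which is automatic when all edges are active. The convergence rate for EP in \cite[Theorems 6 and 13]{MLM} is proportional to $\lambda\sigma^2$. We also need a scale-invariant version of $\lambda^{1/2}$:
\[
h(k)=\left(\frac{\min_ek_e(\Delta_ex)^2}{\max_ek_e(\Delta_ex)^2}\right)^{1/2},
\]
with $h(k)=0$ if some edge is inactive. If all edges are active, and the conductances and the largest drop lie between fixed positive constants, then $h$ is within constant factors of $\lambda^{1/2}$.

\paragraph{Complexity}
Algorithms receive rational data, and their running time is counted in bit operations. An instance of NAE-3SAT is a list of $m$ clauses, each consisting of three literals. It is \emph{satisfiable} if some assignment gives every clause both a true and a false literal. Deciding this is NP-complete \cite{Schaefer}.

The Exponential Time Hypothesis (ETH) implies that, for some $\eta_0>0$, 3SAT with $m$ clauses cannot be decided in time $O(2^{\eta_0m})$ \cite{IPZ}. The same then holds for NAE-3SAT with another $\eta_0$. Indeed, one may replace each clause $l_1\vee l_2\vee l_3$ by $(l_1,l_2,y)$ and $(\neg y,l_3,f)$, where $y$ is new for each clause and $f$ is one new variable shared by all of them.

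\section{Circuits That Encode Formulas}
\label{sec:construction}

Let $\mathcal F$ be an instance of NAE-3SAT with $m$ clauses and $n\le3m$ variables, each of which occurs. Let $\ell\ge100$ be an integer. We define a circuit $\mathcal C(\mathcal F,\ell)$.

\paragraph{Construction}
There are two input nodes, held at $+1$ and $-1$. If variable $i$ occurs $o_i$ times, it receives a \emph{wire} of dividers $(i,0),\dots,(i,2\ell o_i-1)$, each joined to both inputs. Number its occurrences $p=0,\dots,o_i-1$. The \emph{port} of occurrence $p$ is $(i,2\ell p)$ if the literal is positive and $(i,2\ell p+1)$ if it is negated.

A \emph{group} is either a pair of consecutive dividers on a wire, which we again call a link, or the triple of ports of a clause. Each group $T$ receives two output nodes $z_T^+$ and $z_T^-$, each joined to all dividers in $T$. Their targets are $+\ell^{-2}$ and $-\ell^{-2}$. There are no other edges, and $P$ and $Q$ select the input and output nodes.

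A divider lies in at most three groups, so all nodes other than the inputs have degree at most $8$. There are $6m\ell$ dividers and $6m\ell-n$ links. Hence
\begin{equation}\label{eq:M}
M=36m\ell+6m-4n\in[35m\ell,\,37m\ell].
\end{equation}
We identify true and false with $+1$ and $-1$.

\begin{lemma}[Every Solution Encodes an Assignment]\label{lem:sound}
Let $k>0$ be such that every output voltage has the same strict sign as its target. Then $\xi_i=\operatorname{sign}x_{(i,0)}$ satisfies $\mathcal F$, and $k$ is coercive.
\end{lemma}

\begin{proof}
The voltages at $z_T^+$ and $z_T^-$ are weighted averages of the voltages in $T$. So every group contains a positive and a negative voltage. Applied to the links, this gives $\operatorname{sign}x_{(i,p)}=(-1)^p\xi_i$, and the sign at each port is the value of its literal. Applied to the triples, it shows that $\xi$ satisfies $\mathcal F$.

Suppose that $y=RQb$ has no drop across any active edge. It vanishes at the inputs. At least one of the two input edges of a divider is active, so $y$ vanishes at all dividers. Each output has an active edge, because the voltages in its group are not all equal. Hence $y=0$ and $b=Q^\top L(k)y=0$.
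\end{proof}

\begin{lemma}[Every Assignment Gives a Nearby Solution]\label{lem:complete}
For each assignment $\xi$ satisfying $\mathcal F$ there is $k^*=k^*(\xi)\in\mathcal S$ with
\begin{equation}\label{eq:near}
\|k^*-\one\|_\infty\le9/\ell,\qquad\|k^*-\one\|\le55\sqrt{m/\ell}.
\end{equation}
Its free state $x^*$ has $|\Delta_ex^*|\in[0.98,1.02]$ on edges at an input and $|\Delta_ex^*|\in[0.99/\ell,\,2.01/\ell]$ on edges at an output. In particular all edges are active. Moreover,
\begin{equation}\label{eq:constants}
\frac1{2\ell^2}\le\lambda(k^*)\le\frac5{\ell^2},\qquad
\frac1{2\ell}\le h(k^*)\le\frac3\ell,\qquad\sigma(k^*)\ge\frac12 .
\end{equation}
\end{lemma}

\begin{proof}
In each clause exactly one literal differs in value from the other two. Mark its port. For a divider $u$, let $\operatorname{dist}(u)$ be the number of links between $u$ and the nearest marked port on its wire, or $\infty$ if there is none. Set
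\[
\nu(u)=1+\max\{0,\,1-\operatorname{dist}(u)/\ell\}\in[1,2].
\]
Ports on a common wire are at least $2\ell-1$ links apart. So $\nu=2$ at marked ports and $\nu=1$ at the other ports. Prescribe the voltages
\[
x^*_u=(-1)^p\xi_i\,\nu(u)/\ell\quad\text{at }u=(i,p),\qquad x^*_z=w_z\quad\text{at each output }z .
\]
The sum of $x^*$ over a triple is zero, and its sum over a link is at most $\ell^{-2}$ in absolute value. The bounds on the drops are immediate from $\ell\ge100$.

We now choose conductances that make $x^*$ the free state. For an output $z$ with group $T$, pick $u_z\in T$ and put
\[
k^*_{zu_z}=1-\frac{\sum_{u\in T}(x^*_u-w_z)}{x^*_{u_z}-w_z},\qquad k^*_{zu}=1\quad(u\in T,\ u\ne u_z).
\]
Kirchhoff's law then holds at $z$, and $|k^*_{zu_z}-1|\le4/(\ell-1)\le5/\ell$. A divider $u$ sends the current $I_u=\sum_zk^*_{zu}(x^*_u-w_z)$ to at most six outputs, so $|I_u|\le14/\ell$. Give its edge to the input $\pm1$ the conductance $1\pm\theta_u$, where $\theta_u=x^*_u+I_u/2$. The current arriving from the inputs is
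\[
(1+\theta_u)(1-x_u^*)+(1-\theta_u)(-1-x_u^*)=2\theta_u-2x_u^*=I_u .
\]
So Kirchhoff's law holds at $u$ as well, and $k^*\in\mathcal S$. Since $|\theta_u|\le9/\ell$, \eqref{eq:near} follows from \eqref{eq:M}.

The bounds on $\lambda$ and $h$ follow from those on the drops and from $0.91\le k^*_e\le1.09$. Finally, $y=RQb$ satisfies $b_z=\sum_{u\in T}k^*_{zu}(y_z-y_u)$ at each output $z$. No edge meets two outputs, so $\|b\|^2\le3(1.09)^2\sum_e(\Delta_ey)^2$. This gives $\sigma\ge1/2$.
\end{proof}

\section{A Lower Bound for All Efficient Learning Rules}
\label{sec:hard}

Lengthening the wires brings the solutions closer to $\one$ and does not change the formula that has to be solved.

\begin{theorem}[Hardness of Training from a Nearby Start]\label{thm:hard}
Fix $0<\varepsilon<1/4$. Consider circuits with two input nodes held at $\pm1$, single-node outputs, and degree at most $8$ away from the inputs. It is NP-hard to distinguish the following cases.
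\begin{enumerate}
\item[(Y)] Every point of $\mathcal S$ is coercive, and there is $k^*\in\mathcal S$ at which all edges are active, $\sigma(k^*)\ge1/2$, $\lambda(k^*)\ge M^{-2}$, and
\begin{equation}\label{eq:promise}
\begin{aligned}
\|k^*-\one\|&\le\min\big\{\lambda(k^*)^{1/4-\varepsilon},\ h(k^*)^{1/2-\varepsilon},\ M^{-1/2+\varepsilon}\big\},\\
\|k^*-\one\|_\infty&\le M^{-1+\varepsilon}.
\end{aligned}
\end{equation}
\item[(N)] $\|r(k)\|>M^{-2}$ for every $k>0$.
\end{enumerate}
Hence, unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm finds $k>0$ with $\|r(k)\|\le M^{-2}$ on every instance of type \textup{(Y)}. Under ETH, this conclusion also holds with \eqref{eq:promise} replaced by
\begin{equation}\label{eq:eth}
\|k^*-\one\|\le\zeta(M)\sqrt{h(k^*)\log M},
\end{equation}
for any function $\zeta$ tending to infinity.
\end{theorem}

\begin{proof}
Consider $\mathcal C(\mathcal F,\ell)$. If $\mathcal F$ is unsatisfiable, Lemma~\ref{lem:sound} shows that every $k>0$ misses some target by at least $\ell^{-2}>M^{-2}$. This is case (N). If $\mathcal F$ is satisfiable, Lemmas~\ref{lem:sound} and~\ref{lem:complete} give all of (Y) except \eqref{eq:promise}.

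Take $\ell=(400m)^{\lceil1/\varepsilon\rceil}$. The circuit has size polynomial in $m$, and $\ell^\varepsilon\ge400m$. By \eqref{eq:near},
\[
\|k^*-\one\|\le\frac{\ell^\varepsilon}{\sqrt{37m\ell}},\qquad\|k^*-\one\|_\infty\le\frac{\ell^\varepsilon}{37m\ell}.
\]
Together with \eqref{eq:M} and \eqref{eq:constants}, these imply \eqref{eq:promise}. A training algorithm would separate the two cases: run it for its allotted time, and evaluate $r$ at its answer by solving one linear system.

For the last claim, fix $\eta>0$ and take $\ell=2^{\lceil\eta m\rceil}$, with $m$ large. Then $m\le\eta^{-1}\log_2M$ and $1/\ell\le2h(k^*)$, so
\[
\|k^*-\one\|\le55\sqrt{2\eta^{-1}h(k^*)\log_2M}.
\]
This implies \eqref{eq:eth} for all large $m$. A polynomial-time training algorithm would therefore decide NAE-3SAT in time $(m2^{\eta m})^{A}$, with $A$ independent of $\eta$. For small $\eta$ this contradicts ETH.
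\end{proof}

The algorithm in Theorem~\ref{thm:hard} may read the whole circuit, discard its starting point, and return conductances of any size. The bound therefore covers every variant of physical learning that can be simulated in polynomial time. The same reduction covers noise and random restarts, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\begin{remark}
A generic shift of the target removes degenerate solutions \cite[Proposition 10]{MLM}, but it does not remove the hardness. The proofs of Lemmas~\ref{lem:sound} and~\ref{lem:complete} work for all targets in the box $0<\pm w_{z_T^\pm}\le\ell^{-2}$, and on this box it is hard even to get the signs of the outputs right. The construction does use a number of outputs proportional to $N$. We make no claim about circuits with few outputs.
\end{remark}

\section{Convergence of the Physical Rules on the Hard Circuits}
\label{sec:flow}

The lower bound applies at distance $55\sqrt{m/\ell}$ from a solution. We show next that the physical rules succeed at distance proportional to $\sqrt{1/\ell}$. In the reductions above, the ratio $\sqrt m$ is at most $M^\varepsilon$ in the first case and is of order $\sqrt{\log M}$ in the second.

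\begin{theorem}\label{thm:flow}
There are absolute constants $a,K>0$ with the following property. Let $k^*=k^*(\xi)$ be a solution of $\mathcal C(\mathcal F,\ell)$ constructed in Lemma~\ref{lem:complete}, and let $\|k(0)-k^*\|\le a\ell^{-1/2}$. Then for each of EP, CL, and AL, the solution of \eqref{eq:flow} exists for all $t\ge0$, stays within $2a\ell^{-1/2}$ of $k^*$, converges to a point of $\mathcal S$, and satisfies
\[
\|r(k(t))\|\le K\exp\big(-t/(K\ell^2)\big).
\]
\end{theorem}

The proof has two phases. While the error is large, the distance to $k^*$ decreases, a property also used in the analysis of Wirtinger flow \cite{CLS}. Once the error is small, the magnitudes of the voltage deviations vary slowly along each wire. Reversing one sign would then require a deviation on a long stretch of the wire, and $k$ is too close to $k^*$ for that.

\begin{proof}
Throughout, $C$ denotes absolute constants that do not depend on $a$, and $a\le1/2$ is chosen small at the end. Put
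\[
\delta=k-k^*,\qquad\rho=\|\delta\|,\qquad\phi=x(k)-x^*,\qquad E=\|\phi\|_\infty .
\]
We work in the ball $\rho\le2a\ell^{-1/2}$, where all conductances lie in $[0.8,1.2]$.

\emph{Uniform bounds.} Every non-input node has degree at most $8$ and is within two edges of an input. Hence $\|f\|/C\le\|\Delta f\|\le C\|f\|$ for all $f$ vanishing at the inputs, and the non-input block of $L(k)$ has spectrum in $[1/C,C]$. The matrix $R$ is the inverse of this block, extended by zero, and $D^{-1}$ is a principal submatrix of that inverse. So $\|\Delta y\|$ and $\Phi_j^{1/2}$ are within constant factors of $\|r\|$, and $\|\tilde x-x\|\le C\|r\|$. Subtracting the equations for the two free states gives
\begin{equation}\label{eq:phi}
\phi=-R\,L(\delta)x^*,\qquad r=Q^\top\phi,\qquad\|r\|\le\|\phi\|\le C\rho .
\end{equation}

\emph{A pointwise estimate.} We claim that
\begin{equation}\label{eq:agmon}
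E^2\le C\big(\rho\|r\|+\rho^2/\ell\big).
\end{equation}
Let $T$ be a link and let $z=z_T^+$. Kirchhoff's law at $z$, for $k$ and for $k^*$, yields
\[
\sum_{u\in T}\phi_u=\sum_{u\in T}\Big(k_{zu}r_z-(k_{zu}-1)\phi_u-\delta_{zu}(x^*_u-w_z)\Big).
\]
Here $|k_{zu}-1|\le9/\ell+|\delta_{zu}|$ and $|x_u^*-w_z|\le3/\ell$. Summing squares over all links and using \eqref{eq:phi}, we find
\[
\Big(\sum_{\text{links }\{u,u'\}}(\phi_u+\phi_{u'})^2\Big)^{1/2}\le C\big(\|r\|+\rho/\ell+\rho E\big).
\]
We now argue as in the one-dimensional Agmon inequality. Each wire has at least $\ell$ dividers, so one of them has $\phi_u^2\le C\rho^2/\ell$. Starting there, sum the bound $|\phi_u^2-\phi_{u'}^2|\le|\phi_u+\phi_{u'}|(|\phi_u|+|\phi_{u'}|)$ along the wire and apply the Cauchy--Schwarz inequality. At an output, use $\phi_z^2\le\|r\|^2\le C\rho\|r\|$ instead. The result is
\[
E^2\le C\big(\rho\|r\|+\rho^2/\ell+\rho^2E\big).
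\]
Since $C\rho^2E\le\frac12E^2+\frac12C^2\rho^4$ and $\rho^2\le1/\ell$, this proves \eqref{eq:agmon}.

\emph{First phase.} By \eqref{eq:phi} and the symmetry of $R$,
\[
\sum_e\delta_e(\Delta_ex^*)(\Delta_ey)=\langle QD^jr,\,RL(\delta)x^*\rangle=-2\Phi_j .
\]
Therefore
\[
\tfrac12\tfrac{d}{dt}\rho^2=-2\Phi_j+\sum_e\delta_e\,\Delta_e(\tilde x-x^*)\,\Delta_ey
\le-2\Phi_j+C\rho\,(E+\|r\|)\|r\| .
\]
Let $r_0=(a/\ell)^{3/2}$. When $\|r\|\ge r_0$, estimate \eqref{eq:agmon} gives
\[
\Big(\frac{\rho E}{\|r\|}\Big)^2\le C\Big(\frac{\rho^3}{r_0}+\frac{\rho^4}{\ell r_0^2}\Big)\le Ca .
\]
Also $\rho\le a$. So for small $a$ we have $\frac d{dt}\rho^2\le-\|r\|^2/C$ whenever $\|r\|\ge r_0$. Let $t_1$ be the first time at which $\|r\|\le r_0$. Then $\rho\le a\ell^{-1/2}$ on $[0,t_1]$, and $t_1\le Ca^2/(\ell r_0^2)=C\ell^2/a$.

\emph{Second phase.} Fix an absolute $C_1\ge1$ such that, within the ball, $\Phi_j(k)\le\Phi_j(k(t_1))$ implies $\|r(k)\|\le C_1r_0$. Let $\Omega$ be the set where $\rho\le2a\ell^{-1/2}$ and $\|r\|\le2C_1r_0$. On $\Omega$, estimate \eqref{eq:agmon} gives $E\le Ca/\ell$, and hence
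\[
\|\tilde x-x^*\|_\infty+\|\Delta y\|_\infty\le Ca/\ell .
\]
Since $|\Delta_ex^*|\ge0.99/\ell$, for small $a$ every edge satisfies $|\Delta_e\tilde x|\ge1/(2\ell)\ge|\Delta_ey|$. It follows that $\|\dot k\|\ge\Phi_j^{1/2}/(C\ell)$ and $(\Delta_ey)^2\le|\dot k_e|$. By \eqref{eq:loss}, all three rules then satisfy $\dot\Phi_j\le-\frac12\|\dot k\|^2$. If $r(k(t_1))=0$, the trajectory is stationary. Otherwise, as long as it stays in $\Omega$,
\[
\dot\Phi_j\le-\frac{\Phi_j}{C\ell^2},\qquad\frac d{dt}\Phi_j^{1/2}\le-\frac{\|\dot k\|}{C\ell}.
\]
The first inequality keeps $\|r\|\le C_1r_0$. The second bounds the length of the path after $t_1$ by $C\ell r_0=Ca^{3/2}\ell^{-1/2}$, which is less than $\frac12a\ell^{-1/2}$ for small $a$. Thus the trajectory never reaches the boundary of $\Omega$. It has finite length, so it converges, and its limit lies in $\mathcal S$. Now fix $a$. The bound on $t_1$, the bound $\|r\|\le C$ before $t_1$, and the decay of $\Phi_j$ after $t_1$ give the stated estimate.
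\end{proof}

\begin{remark}\label{rem:kite}
The point $\one$ is a spurious fixed point of EP and CL, of the kind found for the kite in \cite{MLM}. There the free state vanishes at all non-input nodes. The errors at $z_T^+$ and $z_T^-$ are opposite, so $y$ vanishes at all dividers, and every product in \eqref{eq:flow} is zero. Taking $m=1$ shows, with no complexity assumption, that the order $\ell^{-1/2}$ in Theorem~\ref{thm:flow} is best possible for these two rules.

The same reasoning applies to a single link. With $x^*=\pm1/\ell$ at its two dividers, the formulas of Lemma~\ref{lem:complete} give a solution with $\lambda$ of order $\ell^{-2}$ at distance $O(1/\ell)$ from $\one$. On that circuit the radius of EP and CL is only $O(\lambda^{1/2})$.
\end{remark}

\section{Training up to the Threshold}
\label{sec:alg}

We return to arbitrary circuits and arbitrary $P$ and $Q$, and show that Theorem~\ref{thm:hard} has the right exponents. The plan is to search for voltages and currents, in which the constraints are linear, and to recover the conductances by division. The difficulty is that the voltage drops we divide by must not be too small, so we have to avoid a family of slabs.

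\paragraph{Avoiding Slabs}
The next lemma is a form of Ball's plank theorem \cite{Ball} that gives up a constant factor in exchange for a polynomial running time. The symmetrization is Ball's and the choice of signs is Bang's \cite{Bang}. The fixed-point iteration is modeled on the computation of Lewis weights by Cohen and Peng \cite{CP}.

\begin{lemma}\label{lem:plank}
Let $A\in\mathbb Q^{n\times n}$ have unit diagonal and entries in $[-2,2]$. Let $\mu,\beta\in\mathbb Q^n$ with $\beta_i\ge1/(2n)$ and $\|\beta\|\le1$. One can find in polynomial time $t\in\mathbb Q^n$ with $\|t\|\le7$ and $|\mu_i+(At)_i|\ge\beta_i$ for all $i$.
\end{lemma}

\begin{proof}
If $\|t\|\le7$, then $|(At)_i|\le14\sqrt n$. So the $i$th inequality is automatic when $|\mu_i|>15n$, and we replace such $\mu_i$ by $0$.

Let $a_i^\top$ be the rows of $A$. For positive definite $W$, define
\[
F(W)=n^{-2}I+\sum_i\frac{\beta_i^2\,a_ia_i^\top}{a_i^\top W^{-1}a_i}.
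\]
Let $d(X,Y)$ be the least $\theta\ge0$ with $e^{-\theta}Y\preceq X\preceq e^\theta Y$. This is a metric on positive definite matrices. Inversion reverses the order $\preceq$, so $d(F(X),F(Y))\le d(X,Y)$. The square root preserves it, so $d(X,Y)\le\frac12d(X^2,Y^2)$.

Start from $W_0=I$, and choose rational positive definite matrices $W_{p+1}$ with $d(W_{p+1}^2,F(W_p))\le0.1$. The numbers $\theta_p=d(W_p^2,F(W_p))$ satisfy $\theta_0\le\log(2n^2)$ and
\[
d(W_p,W_{p+1})\le\tfrac12(\theta_p+0.1),\qquad\theta_{p+1}\le0.1+d(W_p,W_{p+1})\le\tfrac12\theta_p+0.15 .
\]
After $O(1+\log n)$ steps we obtain a matrix $W$ with
\[
\tfrac12W^2\preceq F(W)\preceq2W^2 .
\]
All iterates are within $d$-distance $O(1+\log n)$ of $I$. So it suffices to compute each square root to inverse polynomial accuracy, which takes polynomial time.

From $2W^2\succeq n^{-2}I$ we get $W^{-1}\preceq\sqrt2\,nI$, and so
\[
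\operatorname{tr}W\le2\operatorname{tr}\big(W^{-1}F(W)\big)=2\big(n^{-2}\operatorname{tr}W^{-1}+\|\beta\|^2\big)<5 .
\]
Put $H=AW^{-1}A^\top$. Then $H_{ii}\le6n^2$, and $1=A_{ii}^2\le H_{ii}W_{ii}$ by the Cauchy--Schwarz inequality. Hence $\sum_i1/H_{ii}<5$.

Consider vectors $z$ with $z_i=\pm2\beta_i/H_{ii}$, and set $t=W^{-1}A^\top z$, so that $At=Hz$. Let $Z=\operatorname{diag}(\beta_i^2/H_{ii})$. Since $A^\top ZA\preceq F(W)\preceq2W^2$, the matrix $W^{-1}A^\top Z^{1/2}$ has operator norm at most $\sqrt2$. For every choice of signs, therefore,
\[
\|t\|^2\le2\,z^\top Z^{-1}z=8\sum_i1/H_{ii}<49 .
\]
Suppose that $|\mu_i+(Hz)_i|<\beta_i$ for some $i$. Flipping the sign of $z_i$ increases $f(z)=z^\top Hz+2\mu^\top z$ by
\[
4z_i^2H_{ii}-4z_i\big(\mu_i+(Hz)_i\big)>8\beta_i^2/H_{ii}\ge1/(3n^4).
\]
Since $|z_i|\le10$, $|(Hz)_i|\le14\sqrt n$, and $|\mu_i|\le15n$, we have $|f|=O(n^2)$. After $O(n^6)$ flips, all the inequalities hold.
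\end{proof}

\paragraph{The Training Algorithm}
Applying the lemma to all $M$ edges would give the radius $M^{-1/2}$. To obtain $h^{1/2}$, we show that from distance $\rho$ only $O(\rho^2/h^2)$ edges need to be treated in this way.

\begin{theorem}\label{thm:alg}
Let $c=10^{-4}$. There is a deterministic polynomial-time algorithm that takes a circuit with rational $P,v,Q,w$ and rational conductances $k^0>0$, and has the following property. If some $k^*\in\mathcal S$ satisfies
\begin{equation}\label{eq:radius}
\Big(\sum_e\big(k^*_e/k^0_e-1\big)^2\Big)^{1/2}\le c\,\max\big\{h(k^*)^{1/2},\,M^{-1/2}\big\},
\end{equation}
then the algorithm returns a point $k\in\mathcal S$ with $\frac12k^0\le k\le\frac32k^0$.
\end{theorem}

\begin{proof}
We may assume $k^0\notin\mathcal S$. Write $h=h(k^*)$. Powers of two may have negative exponents.

\emph{Step 1: a linear formulation.} Choose powers of two $\kappa_e$ with $k^0_e\le\kappa_e^2<4k^0_e$. Let $\mathcal A$ be the rational affine space of pairs $p=(g,s)\in\mathbb R^M\times\mathbb R^M$ for which some $x$ satisfies
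\[
g_e=\kappa_e\Delta_ex,\qquad\sum_e\frac{k^0_e}{\kappa_e}(g_e+s_e)d_e\in\operatorname{range}P,\qquad P^\top x=v,\qquad Q^\top x=w .
\]
It suffices to find a rational point of $\mathcal A$ with
\begin{equation}\label{eq:goal}
|s_e|\le\tfrac12|g_e|\quad\text{for all }e .
\end{equation}
Indeed, $x$ is then the free state for $k_e=k^0_e(1+s_e/g_e)$, where we read $0/0$ as $0$.

Let $\mathcal A_0$ be the space of differences of points of $\mathcal A$. Its elements satisfy the same equations with $v=0$ and $w=0$. Pairing the second equation with $x$ gives $\sum_e(k_e^0/\kappa_e^2)(g_e+s_e)g_e=0$. The weights lie in $[1/4,1]$, so
\begin{equation}\label{eq:proj}
\|g\|\le2\|s\|\quad\text{on }\mathcal A_0 .
\end{equation}

\emph{Step 2: a witness of polynomial size.} The solution $k^*$ gives a point of $\mathcal A$ with $s_e=(k^*_e/k_e^0-1)g_e$. Since $\kappa_e^2/k_e^*\in[2/3,8]$, this point has $\min|g_e|\ge(h/4)\max|g_e|$. Let $\rho$ be a power of two between two and four times the right side of \eqref{eq:radius}. Round each $|k^*_e/k_e^0-1|$ up to a multiple $\delta_e$ of $\rho/(2M)$. Then $\|\delta\|\le\rho$.

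For suitable signs $\epsilon_e$, our point lies in the polyhedron
\[
\{(g,s)\in\mathcal A:\ \epsilon_eg_e\ge0,\ |s_e|\le\delta_e\epsilon_eg_e\text{ for all }e\}.
\]
If $h\ge1/M$, add the inequalities $\epsilon_eg_e\ge\bar h\,\epsilon_fg_f$ for all $e,f$, where $\bar h$ is a power of two in $[h/8,h/4]$. The polyhedron is nonempty and has a description of polynomial size. It therefore contains a rational point $p^*=(g^*,s^*)$ of polynomial size \cite[Chapter 10]{Schrijver}. So all nonzero $|g^*_e|$ lie in $[2^{-b},2^b]$, where $b$ is a fixed polynomial in the input size.

We have $g^*\ne0$, since otherwise $s^*=0$ and $k^0\in\mathcal S$. Let $\Gamma$ be the power of two with $\Gamma/2<\|g^*\|_\infty\le\Gamma$. Then
\begin{equation}\label{eq:witness}
|s_e^*|\le\delta_e|g_e^*|\ \text{ for all }e,\qquad\text{and}\qquad\min_e|g_e^*|\ge h\Gamma/16\ \text{ if }h\ge1/M .
\end{equation}
There are polynomially many possible pairs $(\rho,\Gamma)$. The algorithm runs the remaining steps for each pair, under a polynomial time limit, and tests \eqref{eq:goal}. We analyze the run with the correct pair.

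\emph{Step 3: finding the scale of each edge.} We maintain numbers $U_e\le\Gamma$ with $|g_e^*|\le U_e$, starting from $U_e=\Gamma$. If $U_e$ falls below $2^{-b}$, then $g^*_e=s^*_e=0$. In that case we add $g_e=s_e=0$ to the equations of $\mathcal A$ and ignore $e$ from then on. This preserves $p^*\in\mathcal A$ and \eqref{eq:proj}.

Let $q(p)=\sum_es_e^2/U_e^2$, which is positive definite on $\mathcal A_0$ by \eqref{eq:proj}. Let $\bar p=(\bar g,\bar s)$ minimize $q$ on $\mathcal A$. By orthogonality and \eqref{eq:witness},
\begin{equation}\label{eq:pyth}
q(\bar p)+q(p^*-\bar p)=q(p^*)\le\rho^2 .
\end{equation}
Put $\omega_e=\max\{g_e: p\in\mathcal A_0,\ q(p)\le\rho^2\}$, so that $|g_e^*|\le|\bar g_e|+\omega_e$. Both $\bar p$ and $\omega_e^2$ are rational and are found by linear algebra. If some edge has $|\bar g_e|\le U_e/4$ and $\omega_e\le U_e/8$, halve its $U_e$ and recompute. This keeps $|g_e^*|\le U_e$, and it can happen only $O(Mb)$ times. At the end, each remaining edge is of one of two kinds:
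\[
\text{\emph{flexible}: }\ \omega_e>U_e/8;\qquad\text{\emph{rigid}: }\ \omega_e\le U_e/8\ \text{ and }\ |\bar g_e|>U_e/4 .
\]
For a flexible edge $f$, let $V_f$ be the power of two in $(\omega_f/2,\omega_f]$. Let $p^f=(g^f,s^f)$ minimize $q$ over the elements of $\mathcal A_0$ with $g_f=V_f$. Then, for all flexible $e$ and $f$,
\begin{equation}\label{eq:dirs}
q(p^f)\le\rho^2,\qquad V_f>U_f/16,\qquad|g_e^f|\le\omega_e<2V_e .
\end{equation}

\emph{Step 4: selecting the edges at risk.} Let $\tau=1000\rho$. For a set $\mathcal B$ of flexible edges, define
\[
N_e=\bar s_e^{\,2}+\tau^2\sum_{f\in\mathcal B}\big((g_e^f)^2+(s_e^f)^2\big).
\]
Start from $\mathcal B=\emptyset$. While some flexible $e\notin\mathcal B$ has $\bar g_e^{\,2}<25N_e$, add it to $\mathcal B$. The numbers $N_e$ only increase, so at the end this inequality holds for all $e\in\mathcal B$ and fails for all other flexible edges. Let $n=|\mathcal B|$. We claim that
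\begin{equation}\label{eq:few}
\tau^2n\le1 .
\end{equation}

If $h<1/M$, then $\rho\le4cM^{-1/2}$ and $\tau^2n\le\tau^2M\le1$. Suppose that $h\ge1/M$, so that $\rho\le4ch^{1/2}$. Since $U_e\le\Gamma$, the bound $q(p)\le\rho^2$ implies $\|s\|\le\rho\Gamma$, and on $\mathcal A_0$ it also implies $\|g\|\le2\rho\Gamma$. Thus $\sum_eN_e\le\rho^2\Gamma^2(1+5\tau^2n)$. By \eqref{eq:witness} and \eqref{eq:pyth},
\[
\frac{nh^2\Gamma^2}{256}\le\sum_{e\in\mathcal B}(g_e^*)^2\le2\|g^*-\bar g\|^2+50\sum_eN_e\le\rho^2\Gamma^2\big(58+250\tau^2n\big).
\]
Multiply by $256\tau^2/(h\Gamma)^2$, and note that $256\tau^2\rho^2/h^2\le256\cdot10^6(4c)^4<1/308$. We get $308\tau^2n\le58+250\tau^2n$, which is \eqref{eq:few}.

\emph{Step 5: choosing the point.} We take $p=\bar p+\sum_{f\in\mathcal B}t_fp^f$ with $\|t\|\le\tau$. Every such $t$ gives \eqref{eq:goal} outside $\mathcal B$, as we now check.

By \eqref{eq:few}, $\|t\|_1\le1$, and so $q(p-\bar p)\le\rho^2$. A rigid edge therefore has $|g_e|\ge|\bar g_e|-\omega_e\ge U_e/8$ and $|s_e|\le2\rho U_e\le U_e/16$. For a flexible edge $e\notin\mathcal B$, the Cauchy--Schwarz inequality gives $|s_e|\le2N_e^{1/2}$ and $|g_e|\ge|\bar g_e|-N_e^{1/2}\ge4N_e^{1/2}$. If $\mathcal B$ is empty, we are done.

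Otherwise, for $e\in\mathcal B$ put
\[
B_e=U_e^{-2}\Big(\bar s_e^{\,2}+\tau^2\sum_{f\in\mathcal B}(s_e^f)^2\Big).
\]
Then $\sum_eB_e\le\rho^2(1+\tau^2n)\le2\rho^2$. Choose rational $\beta_e>0$ such that $\beta_e^2$ lies between $B_e/(8\rho^2)+1/(4n)$ and twice this number. Then $\beta_e\ge1/(2n)$ and $\|\beta\|\le1$, and every $t$ with $\|t\|\le\tau$ gives
\[
|s_e|\le(2B_e)^{1/2}U_e\le4\rho\beta_eU_e .
\]
By \eqref{eq:dirs}, Lemma~\ref{lem:plank} applies to $A_{ef}=g_e^f/V_e$ and $\mu_e=7\bar g_e/(\tau V_e)$, where $e,f\in\mathcal B$. Let $t$ be $\tau/7$ times the vector that it returns. For $e\in\mathcal B$ we obtain
\[
|g_e|\ge\frac{\tau V_e\beta_e}7\ge\frac{1000}{112}\,\rho\beta_eU_e\ge2|s_e| .
\]
So \eqref{eq:goal} holds on every edge. Each step uses polynomially many operations on rationals of polynomial size.
\end{proof}

Take $k^0=\one$. Condition \eqref{eq:radius} holds if $\|k^*-\one\|\le c\,h(k^*)^{1/2}$, if $\|k^*-\one\|\le cM^{-1/2}$, or if $\|k^*-\one\|_\infty\le c/M$. By Theorem~\ref{thm:hard}, none of these three exponents can be improved unless $\mathrm P=\mathrm{NP}$.

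\section*{Disclosure of AI use}
This manuscript, including its proofs, was produced by an AI system (Claude, Anthropic).

\section*{Data availability}
The results rely on no data or numerical experiments.

\end{document}
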